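# WHICH ANALOG SYSTEMS ARE UNIVERSAL? A CLASSIFICATION OF REGULAR ANALYTIC PAIRWISE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an analog computer, physics fixes the units and their interaction law, and only the coupling weights are programmable. We ask which laws allow an autonomous network to approximate every $C^1$ flow, over finite time and on compact sets, with no readout map and with hidden units that always start from the same state. The weights may be directed, signed and arbitrarily large. We answer the question for real-analytic laws on any connected manifold, under three regularity conditions: the coupling can push a unit in every direction, has full rank somewhere, and can pin a unit isotropically on an open set. Such a law is universal if and only if its units are observable and its equations are not affine, holomorphic or triangular in any local chart. Consequently, on every compact analytic manifold, an open and dense set of analytic interaction laws is universal, whatever the analytic intrinsic dynamics. Kuramoto oscillators on spheres, Stuart–Landau oscillators and cubic Ising-machine spins are universal. An analytic phase coupling is universal exactly when its least period is $2\pi$. The results give no bound on network size.

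## 1 INTRODUCTION

Analog hardware for machine learning is being proposed on many substrates, including phase oscillators and the soft spins of Ising machines (Wang & Achour, 2026). A designer cannot change the differential equation of such a device. Before choosing one, the designer needs to know whether that equation limits what the machine can do.

For feedforward neural networks there is a complete answer: a continuous activation is universal exactly when it is not a polynomial (Leshno et al., 1993). For analog dynamics, universality has been established one model at a time. Anonymous (2026) recently proved it for the Kuramoto model, and for phase couplings with a nonzero first harmonic. That proof relies on a closed formula for the equilibrium of a sine-coupled oscillator. It also lets the initial hidden state depend on the input.

This paper replaces the model-by-model approach with a criterion that can be read off the device equations.

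- ▷ **A classification.** For regular analytic substrates, exactly four obstructions prevent universality (Theorem 3.1).
- ▷ **Generic universality.** On a compact state space, a generic analytic interaction law is regular and has none of the obstructions (Corollary 3.1).
- ▷ **No computation outside the network.** The input enters only as the initial state of the visible units, and their trajectory is the output.
- ▷ **Concrete models.** We apply the criterion to several standard substrates, and show that the isotropy in the regularity conditions cannot be dropped (Section 5).

## 2 BACKGROUND AND RELATED WORK

A *substrate* $(M,f,\mathcal G)$ consists of:

- a connected real-analytic manifold $M$ without boundary, of dimension $d\ge1$, which is the state space of one unit;
- an analytic vector field $f$ on $M$, the *drift*;
- a finite-dimensional real vector space $\mathcal G$ of analytic *kernels* $g(x,y)\in T_xM$.

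A *network* is a system
$$\dot s_i=f(s_i)+\sum_{j=1}^N g_{ij}(s_i,s_j),\qquad g_{ij}\in\mathcal G,\qquad i=1,\dots,N. \tag{2.1}$$
Self-couplings are allowed. When $\mathcal G$ is spanned by one kernel $g$, we have $g_{ij}=C_{ij}g$ for a real matrix $C$. The Kuramoto model has $M=\mathbb T=\mathbb R/2\pi\mathbb Z$, $f=0$ and $\mathcal G=\operatorname{span}\{1,\sin(y-x)\}$.

We write $s=(v,h)$, where the first $n$ units are *visible* and the rest are *hidden*. Distances refer to a complete Riemannian metric on $M$.

**Definition 2.1.** A substrate is *universal* if the following holds. Let $n\geq1$, let $F$ be a $C^1$ vector field on $M^n$, and let $K\subset M^n$ be a compact set from which the solutions $x(t)$ of $\dot x=F(x)$ exist on $[0,t_1]$. For every $\zeta>0$ there are a network and a point $h_0\in M^{N-n}$ such that, for all $x_0\in K$, the solution starting at $(x_0,h_0)$ exists on $[0,t_1]$ and
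$$\max_{t\in[0,t_1]}\operatorname{dist}(v(t),x(t))<\zeta ,\qquad\text{where } x(0)=x_0 .$$

It matters that $h_0$ does not depend on $x_0$. With an arbitrary continuous initialization map, even linear networks $\dot s=Cs$ would qualify: one loads the coefficients of a Bernstein polynomial of $x(t)$ into chains of integrators.

### 2.1 Related Work on Universality

**Table 1: The closest universality results.**

| Work | System | Result | Difference from this paper |
|---|---|---|---|
| Funahashi & Nakamura (1993) | Sigmoidal recurrent networks | Approximates finite-time trajectories | One model; input-dependent hidden state |
| Anonymous (2026) | $C^2$ phase couplings with nonzero first harmonic | Approximates finite-time flows | Sufficient condition on the circle; input-dependent hidden state |
| Álvarez-López et al. (2026) | Recurrent networks with Lipschitz non-affine activation | Approximates fading-memory filters | One architecture; external input and readout |
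| Cheng et al. (2023) | Affine-invariant control families | Characterizes universal interpolation | Time-dependent weights; all affine maps available |
| This paper | Every regular analytic substrate | Characterizes approximation of flows | |

**Networks of physical units.** Lanthaler et al. (2023) show that forced neural oscillators with a readout approximate causal operators. Nijholt et al. (2023) design linear diffusive couplings that make a network chaotic through a local bifurcation. Here the interaction law is prescribed, and the target is tracked on arbitrary compact subsets of the visible state space.

**Classification results.** Corollary 3.1 is a classical counterpart of the theorem that almost every quantum gate is universal (Lloyd, 1995). Holomorphy is a known obstruction for complex feedforward networks (Voigtlaender, 2023).

**Borrowed techniques.** Extracting linear and quadratic maps from small signals is standard for neural networks; see Kidger & Lyons (2020). Applying Stone–Weierstrass to a bank of linear filters follows Boyd & Chua (1985). Producing Lie brackets by fast oscillation is classical in control theory (Sussmann & Liu, 1991). Lemma 4.8 is a version of the universal-input theorem of Sussmann (1979).

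## 3 OBSERVABLE NONDEGENERATE SUBSTRATES ARE UNIVERSAL

Write $\partial_1g$ and $\partial_2g$ for the derivatives of a kernel in its two arguments. The map $\partial_2g(x,y):T_yM\to T_xM$ does not depend on coordinates. Define two spaces of vector fields, with $g$ ranging over $\mathcal G$ and $y,y'$ over $M$:
$$V=\operatorname{span}\{g(\cdot,y)-g(\cdot,y')\},\qquad W=\operatorname{span}\{g(\cdot,y),\ x\mapsto g(x,x)\}.$$

**Definition 3.1.** A substrate is *regular* if:

- **(R1)** the fields in $V$ span every tangent space;
- **(R2)** $\partial_2g(x,y)$ is invertible for some $g\in\mathcal G$ and some $x,y$;
- **(R3)** there is a nonempty open set $U$ such that each $q\in U$ is a zero of some $\xi\in W$ with $D\xi(q)=-I$.

Regularity holds in two large classes.

*Diffusive couplings.* Suppose some $g\in\mathcal G$ has $\partial_2g(x,x)=I$ for all $x$. Then (R1) and (R2) are immediate, and $\xi(x)=g(x,q)-g(x,x)$ gives (R3).

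*Scalar units satisfying (R1).* For $d=1$, (R2) follows from $V\neq0$. If $\dim V\ge2$, then (R3) holds wherever the Wronskian of two independent fields in $V$ is nonzero. If $V=\mathbb R\eta$, some kernel satisfies $g(x,x)-g(x,q)=\eta(x)(k(x)-k(q))$ with $k$ nonconstant, and (R3) holds wherever $k'(q)\ne0$.

**Definition 3.2.** States $a,b\in M$ are *indistinguishable* if, in every network and for every initial state of units $2,\dots,N$, these units move identically for $s_1(0)=a$ and for $s_1(0)=b$, while both solutions exist. The substrate is *observable* if no two distinct states are indistinguishable.

**Definition 3.3.** An analytic chart is *degenerate* if $f$ and all $g\in\mathcal G$, with both arguments in the chart, share one of the following forms.

- *Affine:* they are affine in $x$ and in $(x,y)$, respectively.
- *Holomorphic:* $d$ is even and they are holomorphic for the identification $\mathbb R^d=\mathbb C^{d/2}$.
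- *Triangular:* for some $0<k<d$, their first $k$ components depend only on the first $k$ coordinates of their arguments.

**Theorem 3.1 (Classification).** *A regular substrate is universal if and only if it is observable and has no degenerate chart.*

*One chart suffices for the test. Choose $g_0\in\mathcal G$ and distinct $p,q\in U$ such that $\partial_2g_0(p,q)$ and $\partial_2g_0(q,p)$ are invertible, and put $\rho=g_0(p,\cdot)$. An observable regular substrate is universal if and only if no linear change of coordinates makes $\rho$ a degenerate chart near $q$.*

Such $g_0,p,q$ exist, because by analyticity the invertibility in (R2) holds on an open dense subset of $M\times M$.

**Corollary 3.1 (Generic interactions are universal).** *Let $M$ be compact. Among analytic kernels with the $C^1$ topology, there is an open dense set of kernels $g$ such that $(M,f,\mathbb Rg)$ is universal for every analytic drift $f$.*

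## 4 PROOF OF THE CLASSIFICATION

Section 4.1 proves necessity. For sufficiency, we study the linear space of signals that hidden units can produce from the visible trajectory. Section 4.2 shows that it is closed under the first- and second-order responses of a unit. Section 4.3 uses nondegeneracy to show that it is closed under all matrices and under multiplication, so that Stone–Weierstrass applies. Section 4.4 feeds these signals back to the visible units.

### 4.1 Each Obstruction Prevents Universality

Suppose $a\ne b$ are indistinguishable. Take $n=2$ and a target in which $x_1$ is constant, while $x_2$ rests if $x_1=a$ and moves if $x_1=b$. No network approximates both trajectories to small tolerance. This argument does not use regularity.

Now suppose there is a degenerate chart. Hidden units need not stay in it, so we make the obstruction global. Choose $p,q$ in the chart and $g\in\mathcal G$ with $\partial_2g(p,q)$ invertible. The map $\rho=g(p,\cdot):M\to T_pM=\mathbb R^d$ is analytic on all of $M$. Near $q$ it is a change of coordinates of the given form (affine, holomorphic or triangular). The equations therefore keep that form in the coordinates $\rho$.

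Fix a network. If all units start near $q$ and $t$ is small, the map
$$\rho(s_1(0))\longmapsto\rho(s_1(t)) \tag{4.1}$$
has the same form. Thus either its second derivatives vanish, or its Jacobian lies in a fixed proper subspace of $M_d(\mathbb R)$.

In any local coordinates, multiplying by a power of $\det D\rho(s_1(0))$ turns these conditions into analytic identities in $(t,s(0))$. The domain of the flow in $\mathbb R\times M^N$ is connected. Hence the conditions hold throughout that domain, wherever $D\rho(s_1(0))$ is invertible.

Take $n=1$ and let $K$ be a small closed $\rho$-ball around $q$. For every network, $h_0$ and $t$ for which the solutions exist, (4.1) has the given form on $K$. Each form is preserved by uniform limits. Choose a compactly supported field $F$ that does not have this form on $K$. Since $F$ is the time derivative of its flow, some short-time flow map does not have it either. That flow cannot be approximated. ∎

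For the rest of Section 4 the substrate is regular and observable, $g_0,p,q,\rho$ are as in Theorem 3.1, and no linear change makes $\rho$ degenerate near $q$. Proving universality under these assumptions establishes both parts of the theorem.

### 4.2 Hidden Units as Signal Processors

**Lemma 4.1 (Anchors).** *Every $y\in M$ is a coordinate of an equilibrium of some network. Hence any field in $W$ can be added to the equation of any unit, using extra hidden units and a self-coupling.*

*Proof.* By (R1) there are $g_1,\dots,g_d\in\mathcal G$ such that $\Delta(x,a)=g_1(x,a_1)\wedge\dots\wedge g_d(x,a_d)$ is nonzero for $x=y$ and some $a\in M^d$. By analyticity, for generic $(a,b)\in M^d\times M^d$, all of $\Delta(y,a)$, $\Delta(b_i,a)$ and $\Delta(a_i,b)$ are nonzero. Units at the $a_j$ can then cancel the drift at $y$ and at each $b_i$. Units at the $b_j$ can cancel it at each $a_i$. ∎

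Fix $n$, $t_1$ and a compact set of paths $\mathcal X\subset C([0,t_1],M^n)$. Put $Z=[0,t_1]\times\mathcal X$. A *signal* is a continuous scalar- or vector-valued function on $Z$ that vanishes at $t=0$. Signals carry the uniform norm and are extended by zero to $t<0$.

A *driven network* is a finite collection of hidden units $h_j$ with fixed initial states, coupled as in (2.1) to one another and to prescribed inputs $x_1(t),\dots,x_n(t)$. Its solution must exist on $[0,t_1]$ for every $x\in\mathcal X$. A *drive* is a field-valued function on $Z$ of the form
$$u=\sum_j\big[g_j(\cdot,h_j(t))-g_j(\cdot,h_j(0))\big],\qquad g_j\in\mathcal G .$$
Taking disjoint unions of networks shows that drives form a linear space. Let $\mathcal U$ be its closure under uniform convergence on $Z$ times compact subsets of $M$. Let $\mathcal A_y$ be the closure of $\{u(y):u\in\mathcal U\}$ among $T_yM$-valued signals.

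A *bias* is a smooth field that is a locally uniform limit of fields in $W$. Each $\partial_2g(\cdot,y)e$, with $e\in T_yM$, is a bias.

**Lemma 4.2 (Adding a unit).** *Let $\xi$ be a bias and $g_1,\dots,g_n\in\mathcal G$. Let $u\in\mathcal U$ be a drive, or a finite sum of smooth fields with scalar signals as coefficients. If the solution of*
$$\dot h=f(h)+\xi(h)+u(h)+\sum_i g_i(h,x_i(t)),\qquad h(0)=y,$$
*exists on all of $Z$, then $g(\cdot,h)-g(\cdot,y)\in\mathcal U$ for every $g\in\mathcal G$.*

*Proof.* Approximate $u$ by drives and $\xi$ by elements of $W$. By Lemma 4.1, the approximate equation describes one more unit in a driven network. Grönwall's inequality, with the local Lipschitz constant of the limiting equation, gives existence and uniform convergence of these solutions. ∎

#### 4.2.1 The Linear Response

Call $A$ an *operating matrix at $y$* if $A=D(f+\xi)(y)$ for a bias $\xi$ with $(f+\xi)(y)=0$. One exists at every point by (R1). If $y\in U$, then by (R3) every $A-\lambda I$, $\lambda\in\mathbb R$, is also an operating matrix. For any matrix $A$, put
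$$J_Aa(t)=\int_0^te^{A(t-t')}a(t')\,dt' .$$

**Lemma 4.3 (Linear response).** *Let $A$ be an operating matrix at $y$ and let $g\in\mathcal G$.*

1. *We have $\partial_2g(\cdot,y)J_Aa\in\mathcal U$ if $a\in\mathcal A_y$, if $a$ is a constant vector, or if $a=g'(y,x_i(t))$ with $g'\in\mathcal G$.*
2. *If $y\in U$ and $a\in\mathcal A_y$, then $\partial_2g(\cdot,y)a\in\mathcal U$.*

*Proof.* In the first case of part 1, we may assume by density that $a=u(y)$ for a drive $u$. In the second, $a=\eta(y)$ with $\eta\in V$. Hold a unit at $y$ by the bias defining $A$. Add $\varepsilon u$, $\varepsilon\eta$ or $\varepsilon g'(\cdot,x_i)$ to its equation, according to the case. Then $h=y+\varepsilon J_Aa+o(\varepsilon)$ uniformly on $Z$. Apply Lemma 4.2, divide by $\varepsilon$, and let $\varepsilon\to0$.

Part 2 follows because $\lambda J_{A-\lambda I}a\to a$ uniformly as $\lambda\to\infty$, for every signal $a$. ∎

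Choose a neighborhood $\Omega\subset U\setminus\{p\}$ of $q$ that $\rho$ maps diffeomorphically onto a ball, and on which $B(y):=\partial_2g_0(y,p)$ is invertible. From now on we use the coordinates $\rho$ on $\Omega$, with values in $T_pM=\mathbb R^d$. In these coordinates $\partial_2g_0(p,y)=I$. Define
$$\mathcal A=\mathcal A_p,\qquad \mathcal R=\{r\in M_d(\mathbb R):r\mathcal A\subset\mathcal A\}.$$
The set $\mathcal R$ is a unital algebra. Let $\mathcal A^1$ consist of those $w\in\mathcal A$ whose time derivative exists and is a signal. For a matrix $A$, define the delay $E^A_\delta a(t)=e^{A\delta}a(t-\delta)$.

**Lemma 4.4 (Linear operations).** *Let $x,y\in\Omega$, and let $A,A'$ be operating matrices at points of $\Omega$.*

1. *$\mathcal A_y=\mathcal A$, and $\partial_2g(x,y)\in\mathcal R$ for every $g\in\mathcal G$.*
2. *$J_A$ and $E_\delta^A$ preserve $\mathcal A$, and $\mathcal A^1$ is dense in $\mathcal A$.*
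3. *$A-A'\in\mathcal R$.*
4. *If $a$ is a signal and $J_Aa\in\mathcal A$, then $a\in\mathcal A$.*
5. *Every $\mathbb R^d$-valued signal that depends only on $t$ belongs to $\mathcal A$.*

*Proof.* (1) Lemma 4.3 gives $B(y)\mathcal A\subset\mathcal A_y\subset\mathcal A$. Thus $B(y)\in\mathcal R$. Its inverse is a polynomial in $B(y)$, so it also lies in $\mathcal R$, and the three spaces coincide. Lemma 4.3 also gives $\partial_2g(x,y)\mathcal A_y\subset\mathcal A_x$.

(2) For $J_A$, evaluate Lemma 4.3(1) at $p$ with $g=g_0$. Density follows from $\lambda J_{A-\lambda I}a\to a$. The convolution kernel of $(\lambda J_{A-\lambda I})^m$ is $e^{At}$ times a gamma density. For $\lambda=m/\delta$ this density has mean $\delta$ and variance $\delta^2/m$. Hence $(\lambda J_{A-\lambda I})^ma\to E^A_\delta a$ as $m\to\infty$.

(3) As $\delta\to0$, $(E_\delta^A-E_\delta^{A'})a/\delta\to(A-A')a$.

(4) As $\delta\to0$, $(J_Aa-E^A_\delta J_Aa)/\delta\to a$.

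(5) For a constant vector $c$ and $k\geq0$, Lemma 4.3 and part 2 show that $\mathcal A$ contains $k!\,J_A^{k+1}c=\int_0^t\theta^ke^{A\theta}c\,d\theta$. By Weierstrass's theorem, these integrands span a dense subspace of $C([0,t_1],\mathbb R^d)$. ∎

We will also use the following *commutator rule*. If a matrix $r$ maps one closed space of signals into another, and both are invariant under all $E^A_\delta$, then $[A,r]$ does too. Indeed,
$$(E^A_\delta r-rE^A_\delta)a/\delta\longrightarrow[A,r]a. \tag{4.2}$$

#### 4.2.2 The Quadratic Response

A *port at $y\in\Omega$* is a smooth family of linear maps $\Xi(x):\mathbb R^d\to T_xM$ with $\Xi(y)=I$ and $\Xi(\cdot)a\in\mathcal U$ for all $a\in\mathcal A$. By Lemmas 4.3 and 4.4,
$$\Xi(x)=\partial_2g_0(x,p)B(y)^{-1}$$
is a port. We call it the *standard port*. Its columns are biases.

Every port has $\Xi(x)\in\mathcal R$ for $x\in\Omega$, because $\mathcal A_x=\mathcal A$. Hence the bilinear map $P(w,z)=(D\Xi(y)w)z$ satisfies $P(w,\cdot)\in\mathcal R$ for each $w\in\mathbb R^d$.

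**Lemma 4.5 (Quadratic response).** *Let $\Xi$ be a port at $y$, and let $X=f+\xi$ vanish at $y$, with $\xi$ a bias. Put $A=DX(y)$ and*
$$Q(w,z)=D^2X(y)(w,z)-P(w,Az)-P(z,Aw).$$
*Then, for all $w,z\in\mathcal A^1$,*
$$b(w,z):=P(w,\dot z)+P(z,\dot w)+Q(w,z)\in\mathcal A. \tag{4.3}$$

*Proof.* By Lemma 4.4(4), $a=\dot w-Aw\in\mathcal A$. The solution of $\dot h=X(h)+\varepsilon\Xi(h)a$ with $h(0)=y$ satisfies
$$h=y+\varepsilon w+\tfrac12\varepsilon^2J_Ab(w,w)+O(\varepsilon^3)$$
uniformly on $Z$. In our coordinates $h-y=g_0(p,h)-g_0(p,y)$, which lies in $\mathcal A$ by Lemma 4.2. Subtract $\varepsilon w$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. Lemma 4.4(4) then gives $b(w,w)\in\mathcal A$, and polarization gives (4.3). ∎

### 4.3 Hidden Units Approximate Causal Functionals

#### 4.3.1 Every Matrix Acts on Signals

Fix an operating matrix $A$ at $q$. Let $\mathcal J$ be the span of the matrices $Df(x)-A$, $\partial_1g(x,y)$ and $\partial_2g(x,y)$, for $x,y\in\Omega$ and $g\in\mathcal G$. A proper nonzero subspace invariant under all Jacobians would make the chart triangular after a linear change. Therefore
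$$\text{only }0\text{ and }\mathbb R^d\text{ are invariant under both }A\text{ and }\mathcal J. \tag{4.4}$$

The next lemma excludes the affine and holomorphic cases as well. It is proved in Appendix A.1.

**Lemma 4.6 (Algebraic criterion).** *If $\mathcal B\subset M_d(\mathbb R)$ is a unital algebra with $\mathcal J\subset\mathcal B$ and $[A,\mathcal B]\subset\mathcal B$, then $\mathcal B=M_d(\mathbb R)$.*

We cannot yet apply it to $\mathcal R$, since a unit at rest does not reveal the Jacobian of a field that would move it. We reach those Jacobians by modulating a signal onto a fast carrier and demodulating it again.

**Proposition 4.1.** $\mathcal R=M_d(\mathbb R)$.

*Proof.* Let $P_y$ be the bilinear map of the standard port $\Xi_y$ at $y$. With $y\in\Omega$ and $c\in\mathbb R^d$ arbitrary, put
$$\mathcal P_0=\operatorname{span}\{P_y(\cdot,c)\},\qquad \mathcal T_0=\operatorname{span}\{P_y(\cdot,c)-P_y(c,\cdot)\}.$$
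For $\xi\in W$ and $c=(f+\xi)(y)$, the field $f+\xi-\Xi_yc$ vanishes at $y$. Lemma 4.4(3) gives $D(f+\xi)(y)-P_y(\cdot,c)\in A+\mathcal R$. Together with Lemma 4.4(1), this shows
$$\mathcal J\subset\mathcal R+\mathcal P_0=\mathcal R+\mathcal T_0. \tag{4.5}$$
If $\mathcal P_0\subset\mathcal R$, then (4.2) and Lemma 4.6 finish the proof. Assume otherwise, so that $\mathcal P_0$ and $\mathcal T_0$ are both nonzero.

*The carrier space.* Let $\mathcal A_{\mathbb C}=\mathcal A+i\mathcal A$, and extend (4.3) complex-bilinearly. Let $\mathcal C$ consist of the $\mathbb C^d$-valued signals $a$ with
$$\operatorname{dist}(e^{i\omega t}a,\mathcal A_{\mathbb C})\to0\qquad(\omega\to+\infty).$$
This is a closed subspace, invariant under $\mathcal R$ and all $E^A_\delta$.

Below, $P=P_y$, and $\varphi(t)$ is a smooth cutoff that vanishes near $0$. Every signal $a$ is a uniform limit of such products $\varphi a$, so the cutoff can be removed at the end of each step.

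*Modulation.* Take $w\in\mathcal A^1$ and $z=\varphi e^{i\omega t}c/(i\omega)$, which is allowed in (4.3) by Lemma 4.4(5). Then
$$b(w,z)=\varphi e^{i\omega t}P(w,c)+O(1/\omega).$$
Since $\mathcal A^1$ is dense, $\mathcal P_0\mathcal A_{\mathbb C}\subset\mathcal C$.

*Mixing and demodulation.* Let $a\in\mathcal C$. Choose $a_\omega\in\mathcal A_{\mathbb C}$ with $a_\omega-e^{i\omega t}a\to0$, and set $w=(1+i)J_{A-\omega I}a_\omega$. The kernel $(1+i)\omega e^{-(1+i)\omega t}$ is an approximate identity, so uniformly on $Z$
$$\omega w=e^{i\omega t}a+o(1),\qquad \dot w=ie^{i\omega t}a+o(1).$$
For $z=\varphi e^{ik\omega t}c$ with $k=\pm1$, we obtain
$$b(w,z)=i\varphi e^{i(k+1)\omega t}\big[kP(a,c)+P(c,a)\big]+o(1).$$
Since $P(c,\cdot)\in\mathcal R$, the case $k=1$ gives $\mathcal P_0\mathcal C\subset\mathcal C$. The case $k=-1$ gives $\mathcal T_0\mathcal C\subset\mathcal A_{\mathbb C}$.

*Conclusion.* The real matrices preserving $\mathcal C$ form a unital algebra. It contains $\mathcal J$ by (4.5) and is stable under $[A,\cdot]$ by (4.2). By Lemma 4.6 it is $M_d(\mathbb R)$. Consequently
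$$\mathcal P=\{r:r\mathcal A_{\mathbb C}\subset\mathcal C\},\qquad\mathcal T=\{r:r\mathcal C\subset\mathcal A_{\mathbb C}\}$$
are a left ideal and a right ideal of $M_d(\mathbb R)$, respectively. Both are stable under $[A,\cdot]$, and $\mathcal P\mathcal R\subset\mathcal P$ and $\mathcal R\mathcal T\subset\mathcal T$.

The common kernel of $\mathcal P$ is therefore invariant under $A$ and $\mathcal R$. It is annihilated by $\mathcal P_0\ne0$, so it is a proper subspace. By (4.4) and (4.5) it is zero. A left ideal with zero common kernel is the whole matrix algebra, so $I\in\mathcal P$.

Likewise, the span of the ranges of $\mathcal T$ is invariant under $A$ and $\mathcal R$, and contains the ranges of $\mathcal T_0\ne0$. It must be $\mathbb R^d$, so $I\in\mathcal T$. Hence $\mathcal C=\mathcal A_{\mathbb C}$, and every real matrix preserves $\mathcal A$. ∎

#### 4.3.2 Signals Can Be Multiplied

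By Proposition 4.1, $\mathcal A=\mathcal S^d$ for a closed space $\mathcal S$ of scalar signals. Define its dense subspace $\mathcal S^1$ in the same way as $\mathcal A^1$. For $\lambda\in\mathbb R$ and any operating matrix $A'$ in $\Omega$, the convergent Volterra series
$$J_{\lambda I}a=\sum_{k\ge0}\big(J_{A'}(\lambda I-A')\big)^kJ_{A'}a \tag{4.6}$$
shows that $J_{A'}a\in\mathcal A$ implies $J_{\lambda I}a\in\mathcal A$. In particular, $\mathcal S$ is invariant under the scalar filters $J_\lambda$, including integration $J_0$.

**Lemma 4.7.** *$\mathcal S$ is closed under multiplication.*

*Proof.* Suppose not. By polarization and density, some $s\in\mathcal S^1$ has $s^2\notin\mathcal S$. We show that the chart is then affine.

Take any $y,\Xi,X$ as in Lemma 4.5. For $c\in\mathbb R^d$,
$$b(sc,sc)=P(c,c)\tfrac{d}{dt}(s^2)+Q(c,c)s^2\in\mathcal S^d .$$
If some component had a nonzero coefficient, a division or a filter $J_\lambda$ would give $s^2\in\mathcal S$. So $Q=0$ and $P$ is antisymmetric.

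Suppose $P(c_1,c_2)\ne0$. Then $b(s_1c_1,s_2c_2)$ shows that
$$s_1\dot s_2-s_2\dot s_1\in\mathcal S\qquad(s_1,s_2\in\mathcal S^1).$$
Take $s_2=J_0\varphi$ and remove the cutoff $\varphi$. This gives $s_1-t\dot s_1\in\mathcal S$. With $s_1=J_0s$ we get $ts\in\mathcal S$, hence $ts\in\mathcal S^1$. The pair $(s,ts)$ then gives $s^2\in\mathcal S$, a contradiction.

Thus $P=0$ and $Q=0$. This means that $D\Xi(y)=0$ and $D^2X(y)=0$ for all admissible $y,\Xi,X$. In particular $B$ is constant on $\Omega$, and the standard ports equal $I$ there. Every constant field on $\Omega$ is therefore the restriction of a bias. It follows that $f+\xi$ is affine on $\Omega$ for every $\xi\in W$.

Next let $\eta=\partial_2g(\cdot,y')c$ with $y'\in\Omega$. Lemma 4.3 gives $\mathcal S\eta\subset\mathcal U$. If $\Xi$ is a port at $y$, then so is $\Xi+(\eta-\Xi\eta(y))e_1^{\mathsf T}$. Hence $D\eta(y)=0$ for every $y\in\Omega$, and $\partial_2g(x,y')$ does not depend on $x$.

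We may therefore write $g(x,y')=g(x,q)+k(y')$ on $\Omega\times\Omega$. The fields $g(\cdot,q)$ and $k(x)=g(x,x)-g(x,q)$ both belong to $W$, so both are affine. The chart is affine, contrary to our assumption. ∎

#### 4.3.3 Density

Fix a basis $(g_k)$ of $\mathcal G$ and a dense sequence $(y_l)$ in $M$. The *output* of a unit in state $x$ is
$$\sigma(x)=(g_k(y_l,x))_{k,l}.$$
It takes values in a metrizable product space and determines every field $g(\cdot,x)$.

**Proposition 4.2 (Density of drives).** *Let $a$ be a scalar signal such that $a(t,x)$ depends only on $t$ and on the outputs $\sigma(x_i(t'))$, for $t'\le t$ and $i\le n$. Then $a\eta\in\mathcal U$ for every $\eta\in V$.*

*Proof.* The closed algebra $\mathcal S$ contains $t$. By Lemma 4.3(1), (4.6) and repeated integration, it also contains the components of
$$\int_0^t(t-t')^k\,g(y,x_i(t'))\,dt',\qquad k\ge0,\quad y\in\Omega,\quad g\in\mathcal G .$$
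If these functions fail to separate two points of $Z$ with positive time, the points have the same time and the same histories $g(y,x_i(\cdot))$ for $y\in\Omega$. By analyticity in $y$, they have the same output histories. So $a$ agrees at any two points that $\mathcal S$ does not separate. It also vanishes on the common zero set $\{t=0\}$ of $\mathcal S$. The Stone–Weierstrass theorem gives $a\in\mathcal S$.

The continuous fields $\eta$ with $\mathcal S\eta\subset\mathcal U$ form a closed linear space. It contains $\partial_2g(\cdot,y)c$ for $y\in\Omega$. Let $\ell$ be a continuous linear functional that vanishes on this space. Since $\ell$ is a compactly supported measure, $y\mapsto\ell(g(\cdot,y))$ is analytic on $M$. Its derivative vanishes on $\Omega$, so it is constant. Thus $\ell$ vanishes on $V$, and the Hahn–Banach theorem completes the proof. ∎

### 4.4 From Functional Approximation to Trajectory Approximation

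Hidden units see only outputs, and $\sigma$ need not be injective. The next lemma, proved in Appendix A.2, recovers the state from a brief, small motion.

**Lemma 4.8 (Probing).** *There is $\xi\in W$ with the following property. For every compact $K_0\subset M$ and $\delta>0$, there are $\tau\in(0,\delta)$ and a piecewise constant $u_0:[0,\tau]\to V$ such that the solutions of*
$$\dot y=(f+\xi+u_0(t))(y),\qquad y(0)\in K_0,$$
*stay within $\delta$ of $y(0)$, and the history $(\sigma(y(t)))_{t\le\tau}$ determines $y(0)$.*

*Proof of sufficiency in Theorem 3.1.* Let $F,K,t_1,\zeta$ be given, and let $\Phi$ be the flow of $F$.

*Reference paths.* Apply Lemma 4.8 to the union of the coordinate projections of $K$. For $x_0\in K$, let $y(t;x_0)$ follow the probe in each coordinate on $[0,\tau]$. Afterwards let it equal $\Phi_{t-\tau}(y(\tau;x_0))$. For small $\delta$ these paths exist on $[0,t_1]$ and stay within $\zeta/2$ of $\Phi_t(x_0)$.

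Choose a compact $K_1\subset M$ whose interior contains all their coordinates. By (R1), choose $\eta_1,\dots,\eta_m\in V$ that span the tangent spaces over $K_1$ and whose span contains the values of $u_0$. Then
$$\dot y_i=(f+\xi)(y_i)+\sum_kc_{ik}\,\eta_k(y_i). \tag{4.7}$$
Before time $\tau$, the coefficients are piecewise constant functions of $t$ alone. Afterwards we use the coefficients of least norm, which are continuous in $(t,x_0)$.

*Causal coefficients.* Let $H(x)$ denote the output history of a path $x$ on $[0,\tau]$. It is a point of a metrizable space. The map $x_0\mapsto H(y(\cdot;x_0))$ is continuous and injective on the compact set $K$. By Tietze's theorem we can write $c_{ik}=c_{ik}(t,H)$ for $t\ge\tau$, with $c_{ik}$ continuous and bounded on all histories.

Let $C$ bound all the coefficients. Let $L$ exceed by one the largest speed in (4.7) over $K_1^n$ with $|c_{ik}|\le C$. Take $\mathcal X$ to be the compact set of $L$-Lipschitz paths in $K_1^n$.

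*The network.* Let $\chi_\varepsilon:[0,t_1]\to[0,1]$ be continuous. Let it vanish near $0$, near $\tau$ and near the switching times of $u_0$, and equal one outside a set of measure $\varepsilon$. Proposition 4.2 provides a driven network with drives $u_i$ that lie within $\varepsilon$ of
$$\chi_\varepsilon(t)\sum_kc_{ik}(t,H(x))\,\eta_k$$
on $Z\times K_1$. Replace its inputs by visible units obeying $\dot v_i=(f+\xi+u_i)(v_i)$. By Lemma 4.1 the result is an autonomous network (2.1), and its initial hidden state does not depend on $x_0$.

*The closed loop.* Let $t_*\le t_1$ be the supremum of the times $t$ such that the solution exists on $[0,t]$ and the path $v$, stopped at $t$, belongs to $\mathcal X$. The path stopped at $t_*$ also belongs to $\mathcal X$. By causality the hidden units agree with the driven network on that path, so the solution exists through $t_*$.

For small $\varepsilon$, the speed of $v$ at $t_*$ is strictly less than $L$. Hence $t_*=t_1$, unless $v(t_*)$ lies on the boundary of $K_1^n$.

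On $[0,t_*]$, the path $v$ solves (4.7) with coefficients $\chi_\varepsilon c_{ik}(t,H(v))$, up to an error $O(\varepsilon)$. Before time $\tau$ these coefficients do not depend on $v$. Grönwall's inequality shows that $t_*>\tau$ for small $\varepsilon$, and that $v\to y$ on $[0,\tau]$ uniformly in $x_0$ as $\varepsilon\to0$.

By continuity and compactness, $c_{ik}(t,H(v))\to c_{ik}(t,H(y))$ uniformly. A second application of Grönwall's inequality gives $v\to y$ uniformly on $[0,t_*]$. For small $\varepsilon$ the boundary is therefore never reached, so $t_*=t_1$ and $v$ stays within $\zeta/2$ of $y$. ∎

## 5 APPLICATIONS TO ANALOG MODELS

A substrate is observable whenever $\sigma$ is injective, because two states then give some receiving unit different initial velocities. Degenerate charts can often be excluded without choosing coordinates.

**Lemma 5.1 (Loop test).** *Suppose that for some $g\in\mathcal G$ and $x\in M$ the matrices*
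$$\Lambda(x,y)=\partial_2g(x,y)\,\partial_2g(y,x),\qquad y\in M,$$
*are not all equal and generate $\operatorname{End}(T_xM)$ as a unital algebra. Then there is no degenerate chart.*

*Proof.* Each hypothesis is witnessed by the nonvanishing of an analytic expression in $x$ and finitely many points $y_j$. By analyticity, witnesses exist with all these points in any given chart. In a degenerate chart, the loop matrices are constant or lie in a proper subalgebra. ∎

**Corollary 5.1.**

1. *Let $\Gamma$ be analytic and $2\pi$-periodic. The phase networks $\dot s_i=\omega_i+\sum_jC_{ij}\Gamma(s_j-s_i)$ are universal if and only if the least period of $\Gamma$ is $2\pi$.*
2. *On every sphere $S^d$, $d\geq1$, the networks $\dot s_i=f(s_i)+\sum_jC_{ij}(s_j-\langle s_i,s_j\rangle s_i)$ are universal for every analytic drift $f$.*
3. *Let $f$ be analytic on $\mathbb R^d$. The networks $\dot s_i=f(s_i)+\sum_jC_{ij}s_j$ are universal if and only if $f$ is not affine and its Jacobians generate $M_d(\mathbb R)$ as a unital algebra. The same holds for the coupling $s_j-s_i$.*

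*Proof.* (1) A smaller period makes two states indistinguishable. Otherwise (R1) holds, so the substrate is regular, and $\sigma$ is injective. The loop function $\Gamma'(\theta)\Gamma'(-\theta)$ has a zero and is not identically zero. Lemma 5.1 applies.

(2) The kernel is diffusive and $\sigma$ is injective. Here $\Lambda(x,y)=I-ee^{\mathsf T}$, where $e$ is the projection of $y$ onto $T_xS^d$. These matrices are not all equal and generate the full algebra.

(3) The kernel is diffusive, $\sigma$ is injective, and $\rho$ is a translate of the identity. By analyticity, the Jacobians on any ball generate the same algebra as those on $\mathbb R^d$. By Schur's lemma and the double centralizer theorem, a unital subalgebra of $M_d(\mathbb R)$ is proper exactly when it is reducible or commutes with a complex structure. The one-chart test of Theorem 3.1 gives the claim. ∎

Part 1 includes $\Gamma(\theta)=\sin2\theta+\sin3\theta$, which has no first harmonic. For $\Gamma=\sin$, it strengthens the main theorem of Anonymous (2026) by making the initialization map constant. Part 2 covers the vector Kuramoto interaction that underlies the architecture of Miyato et al. (2025).

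Part 3 covers the cubic Ising-machine spin $f(x)=kx-x^3$. It also covers the Stuart–Landau oscillator $f(z)=\alpha z-\beta|z|^2z$ with $\beta\ne0$. Indeed, $Df(z)-Df(iz)$ is the map $w\mapsto-2\beta z^2\bar w$, and the antilinear maps generate $M_2(\mathbb R)$. In contrast, $f(z)=\alpha z-\beta z^3$ is holomorphic and is not universal.

**Isotropy cannot be dropped.** Theorem 3.1 fails if (R3) asks only for a linearly stable zero. On $\mathbb R^3$, with matrix units $E_{jk}$, take
$$\mu=I+E_{12}+E_{23},\qquad g(x,y)=\mu^{-1}y,\qquad f(x)=\mu^{-1}(0,|x|^2,x_2).$$
This substrate is observable and satisfies (R1) and (R2). The field $\mu^{-1}(q-x)\in W$ has a stable zero at any $q$.

The drift is not affine, and the algebra generated by the Jacobians contains $\mu$, $E_{32}$ and every $E_{2j}$, so it is $M_3(\mathbb R)$. Thus no linear chart is degenerate. Since $g(p,\cdot)$ is linear, the change of coordinates in Section 4.1 shows that no chart is degenerate.

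Now let $a,b,c\in\mathbb R^N$ list the three coordinates of the units in a network. Then $\dot a+\dot b=Ca$ and $\dot c=b+Cc$. So the vector $r=a+\dot c=a+b+Cc$ obeys $\dot r=Cr$. It follows that $c(t)+\int_0^ta$ is affine in $x_0$ for every network. This property survives uniform limits, so the substrate is not universal.

## 6 CONCLUSION, LIMITATIONS, AND FUTURE WORK

For regular analytic substrates, universality fails only through indistinguishable states or through an affine, holomorphic or triangular form of the equations. On a compact state space a generic interaction has none of these defects. The sine coupling of the Kuramoto model is therefore one instance of a general phenomenon.

The construction is qualitative. It uses large weights, precise cancellations and a prescribed hidden state, and it gives no guarantee on size, noise tolerance or training. The argument uses analyticity, so it does not subsume the $C^2$ extension in Anonymous (2026).

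Two classes remain unclassified: inertial units that are forced only through their velocities, which violate (R1), and couplings without isotropic pinning. The last example of Section 5 shows that the second class has further obstructions, which involve time derivatives of the state.

## APPENDIX

## A REMAINING PROOFS

### A.1 Proof of Lemma 4.6

Conjugation by $e^{tA}$ is a continuous group of automorphisms of $\mathcal B$. It preserves the Jacobson radical $\mathcal N$, so $\mathcal N\mathbb R^d$ is invariant under $A$ and $\mathcal B$. This subspace is proper because $\mathcal N$ is nilpotent. By (4.4), $\mathcal N=0$.

The automorphisms permute the finitely many central idempotents of $\mathcal B$ continuously, so they fix each one. The range of a central idempotent is thus invariant under $A$ and $\mathcal B$. By (4.4), $\mathcal B$ is simple. By the double centralizer theorem, its commutant $\mathcal D$ is simple and $\mathcal B$ is the commutant of $\mathcal D$.

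The chart is not affine, so one of $D^2f$, $\partial_1^2g$, $\partial_1\partial_2g$ and $\partial_2^2g$ has a nonzero value $\beta$. Its partial maps $\beta(w,\cdot)$ and $\beta(\cdot,z)$ are derivatives of $\mathcal B$-valued functions, so they lie in $\mathcal B$. For $r,r'\in\mathcal D$ this gives
$$rr'\beta(w,z)=\beta(rw,r'z)=r'r\beta(w,z).$$
The span of the values of $\beta$ is therefore a nonzero $\mathcal D$-module on which $\mathcal D$ acts commutatively. The action is faithful because $\mathcal D$ is simple. Hence $\mathcal D$ is a field, either $\mathbb R$ or $\mathbb C$.

Suppose $\mathcal D\cong\mathbb C$. Conjugation by $e^{tA}$ preserves $\mathcal D$, and by continuity it fixes the imaginary unit. This complex structure commutes with $A$ and $\mathcal J$, hence with all Jacobians of $f$ and of the kernels. The chart is then holomorphic after a linear change, which is excluded. So $\mathcal D=\mathbb R$ and $\mathcal B=M_d(\mathbb R)$. ∎

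### A.2 Proof of Lemma 4.8

For $\xi\in W$, write $a\sim_\xi b$ if
$$X_1\cdots X_k\sigma(a)=X_1\cdots X_k\sigma(b)\qquad\text{for all }k\ge0\text{ and }X_j\in f+\xi+V .$$
By multilinearity, the $X_j$ may range over the span of $f+\xi$ and $V$. By analyticity, the relation is preserved when both points are moved by the flow of a field in this span. Related points therefore give equal outputs under every piecewise constant $V$-valued input.

Conversely, the expressions above are Taylor coefficients of the output in the durations of the pieces of such an input. So unrelated points are distinguished by inputs of arbitrarily short duration, with values in a fixed finite set.

*Step 1: if $a\sim_\xi b$ for every $\xi\in W$, then $a=b$.* In any network, unit 1 obeys $\dot s_1=(f+\xi+u(t))(s_1)$, where $\xi\in W$ and
$$u(t)=\sum_{j>1}\big[g_{1j}(\cdot,s_j(t))-g_{1j}(\cdot,s_j(0))\big]\in V .$$
Take $u$ from the run with $s_1(0)=a$, and apply it to a unit started at $b$. Approximating $u$ by piecewise constant inputs shows that the two outputs agree. The new path, together with the old paths of units $2,\dots,N$, therefore solves the network equations. By uniqueness, $a$ and $b$ are indistinguishable, so $a=b$.

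*Step 2: one $\xi$ separates all pairs.* The relation depends only on the class of $\xi$ in the finite-dimensional space $W/V$, and it is defined by polynomial equations there. By Step 1, each pair $a\ne b$ is related only on a proper algebraic subset of $W/V$. It remains to reduce to countably many pairs.

Fix $a,b_0\in M$. By (R2), $\sigma$ is locally injective on an open dense set. By (R1), some composition $\psi$ of short flows of fields in $V$ takes $b_0$ into this set and is also defined at $a$. Any $b$ near $b_0$ that is related to $a$, for any $\xi$, satisfies $\sigma(\psi(b))=\sigma(\psi(a))$. There is at most one such $b$. Hence only countably many points are related to $a$ for some $\xi$.

Short flows in $V$ also move any related pair of distinct points to another such pair whose first point lies in a fixed countable dense set. It therefore suffices to choose $\xi$ outside countably many proper algebraic subsets. For this $\xi$, the relation $\sim_\xi$ is equality.

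*Step 3: one input separates all pairs.* Enlarge $K_0$ to a finite union of closed coordinate balls. We use Frisch's theorem: the ring of germs of real-analytic functions along a compact semianalytic set is Noetherian (Frisch, 1967). We apply it to $K_0\times K_0$.

Call a piecewise constant input admissible if it has positive duration less than $\delta$ and keeps every point of $K_0$ at distance less than $\delta$ from its start. To each admissible input, attach the ideal generated by the components of
$$(a,b)\mapsto\sigma(y(t;a))-\sigma(y(t;b)),$$
over all times $t$ of the input. Choose an input whose ideal is maximal in this family.

Suppose distinct $a,b\in K_0$ had the same output history. Their final states are distinct, so a short continuation of the input distinguishes them. If it is short enough, the extended input remains admissible. Its ideal contains the old one and a function that does not vanish at $(a,b)$. This contradicts maximality. ∎

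### A.3 Proof of Corollary 3.1

Fix distinct points $x_1,x_2,x_3$ of $M$ and sufficiently many further distinct points $y_0,\dots,y_m$. Consider four conditions on a $C^1$ kernel $g$.

1. The fields $g(\cdot,y_k)-g(\cdot,y_0)$, for $1\le k\le2d$, span every tangent space.
2. The map $y\mapsto(g(x_l,y))_{l=1}^3$ is an embedding.
3. The 1-jets at $x_1$ of the fields $g(\cdot,y_k)$ span all 1-jets of vector fields at $x_1$.
4. The matrices $\Lambda(x_1,y_k)$ are invertible, are not all equal, and span $\operatorname{End}(T_{x_1}M)$.

Each condition is $C^1$-open, since $M$ is compact. Each is also dense, because cutoff functions allow the finitely many fields, maps or jets in it to be perturbed independently.

For condition 1, the $d\times2d$ matrices of rank less than $d$ have codimension $d+1$, so transversality applies. For condition 2, embeddings into $\mathbb R^{3d}$ are dense by Whitney's theorem, since $3d\ge2d+1$. Conditions 3 and 4 exclude proper algebraic sets of jets. Analytic kernels are $C^1$-dense (see Hirsch, 1976, for these approximation theorems). The four conditions therefore hold on an open dense set of analytic kernels.

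For such a kernel, condition 1 gives (R1) and condition 4 gives (R2). Condition 3 persists at points near $x_1$ and gives (R3). Condition 2 gives observability, and Lemma 5.1 excludes degenerate charts. None of these conditions involves $f$, so Theorem 3.1 applies for every analytic drift. ∎
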